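# A SHORT PROOF OF THE REPRESENTATION AND CLASSIFICATION THEOREMS OF DATA ENVELOPMENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charnes, Cooper and Thrall partitioned the decision making units (DMUs) of a constant returns Data Envelopment Analysis into six classes by means of two representation theorems and three classification theorems. We give a short proof of these results under their hypotheses: each DMU has non-negative, non-zero input and output vectors, and no two DMUs are proportional. Zero entries are allowed. When they occur, inclusions between multiplier sets must count a ratio 0/0 as optimal, and an example shows that this reading is necessary. The proof rests on two facts. Multipliers without ties are dense, so all non-extreme DMUs can be discarded at once. Minimizing a sum of exponentials then gives a representation with exactly the required positive coefficients. No induction is used, and no theorem of linear programming or polyhedral theory is assumed.

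**KEYWORDS:** data envelopment analysis, extreme efficiency, multiplier sets, strong complementary slackness, zero data.

## 1. BACKGROUND AND INTRODUCTION.

The ratio model of Charnes, Cooper and Rhodes [3] lets each DMU choose the weights on outputs and inputs that show it to best advantage. Charnes, Cooper and Thrall [4], referred to below as CCT, classified the DMUs by their sets of optimal weights. Their central result writes every scale efficient DMU as a combination of extreme efficient ones, less a slack whose positive components are exactly specified. A dual representation and tests for the classes accompany it. These are Theorems 4–8 of [4], which we prove as Theorems 1–5. The work was published as [5] and continued by Thrall [12]. Our references to CCT use the numbering of the report [4].

CCT assume linear programming duality and strong complementary slackness, and then use nine lemmas. Their difficulty is that distinct DMUs may have the same multiplier set. They meet it by deleting such DMUs, evaluating again in the smaller domain, substituting the result, and iterating.

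Later work approaches these matters through polyhedra. The extreme efficient DMUs form the frame of the production possibility set and suffice to score the rest [6, 7]. The possible reference DMUs span a minimum face [9]. The closest analogue is the weight set decomposition of multi-objective optimization [10], treated recently by Bachtler [1, Section 3]. That treatment imports three theorems: generation of a convex set by extreme points and recession directions, exposedness of vertices, and the dimension formula for polyhedra. It does not address the positions of the slacks, for which one would add strong complementary slackness.

We use none of these theorems and never introduce extreme rays or faces. If a multiplier gives all DMUs different ratios, its best DMU remains best nearby, and so is extreme efficient by the very definition. Such multipliers are dense. Hence the extreme efficient DMUs alone determine the dual constraints (Lemma 6). One lemma on linear inequalities (Lemma 7), applied to this shortened list of constraints, is then the representation theorem. Applied to the full list, it gives duality and strong complementary slackness.

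The ingredients are not new. Lemma 7 is a form of the Goldman–Tucker theorem [8]. Its last step is Stiemke's alternative [11], proved by the known device of minimizing exponentials; compare [2, Section 2.2]. That two ratios cannot agree on an open set is CCT's Lemma 10, and our passage from the primal to the dual representation is essentially theirs. Lemma 6(c) is the dual form of the frame property; compare [1, Lemma 3.9]. Our contribution is to obtain that property first, by density, and to derive the rest directly from it.

Two points about the statements need mention. First, the treatment of 0/0 in [4] is ambiguous. We use the reading on which its proofs rely, and Example 1 shows that the two obvious alternatives fail. The question does not arise when all inputs are positive. Second, the list of conditions under CCT's Theorem 7 is missing from the copy of [4] available to us. Our Theorem 5 is modeled on their proof of that theorem, so its wording may differ from theirs.

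## 2. DATA, MULTIPLIERS AND CLASSES.

Let $J=\{1,\dots,n\}$ index the DMUs. DMU $j$ has outputs $y_j\in\mathbb R^s$ and inputs $x_j\in\mathbb R^m$, both vectors being non-negative and non-zero. Put $d=s+m$ and $P_j=(y_j,-x_j)$. As in CCT, the domain is *reduced*: no two columns $P_j$ are proportional. We write $e_1,\dots,e_d$ for the unit vectors, and call a vector *positive* if all its components are.

For a multiplier $w=(u,v)\ge0$, let

$$f_j(w)=u\cdot y_j,\qquad g_j(w)=v\cdot x_j,\qquad h_j(w)=f_j(w)/g_j(w)\quad\text{if } g_j(w)>0 .$$

Call $w$ *proper* if some $f_j(w)$ is positive and $f_j(w)=0$ whenever $g_j(w)=0$. Every positive $w$ is proper. For proper $w$, let $\beta(w)>0$ be the largest of the defined ratios $h_j(w)$. Set

$$\overline W_j=\{w\text{ proper}: f_j(w)=\beta(w)g_j(w)\},\qquad W_j=\{w\in\overline W_j: g_j(w)>0\}. \tag{1}$$

Thus $W_j$ is the *multiplier set* on which DMU $j$ has the best ratio, and $\overline W_j$ adds the proper multipliers at which its ratio is 0/0. The two coincide if all inputs are positive. We say that a set has dimension $d$ if it contains an open ball of $\mathbb R^d$.

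DMU $j$ is *scale efficient*, written $j\in RE$, if $W_j\ne\emptyset$. Otherwise $j\in N$. The set $RE$ is divided into three classes:

- $E$: $\dim W_j=d$;
- $E'$: $\dim W_j<d$ and $W_j$ contains a positive vector;
- $F$: $W_j$ is non-empty and contains no positive vector.

These are disjoint, since an open ball of non-negative vectors consists of positive vectors. We also put

$$J(w)=\{j:w\in W_j\},\qquad D(o)=\{j:W_o\subseteq\overline W_j\},\qquad E(o)=D(o)\cap E. \tag{2}$$

Finally, let

$$C=\{w\ge0: w\cdot P_j\le0\text{ for all }j\in J\}.$$

This cone contains a positive vector $c$: take all $v_i=1$ and all $u_r$ small. For proper $w$, put $\hat w=(u,\beta(w)v)$. Then $\hat w$ has the same zero components as $w$, and

$$\hat w\in C,\qquad\qquad w\in\overline W_j\iff \hat w\cdot P_j=0. \tag{3}$$

## 3. TWO EXAMPLES.

**Example 1.** This example shows why both sets in (1) are needed.

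| DMU | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| outputs | (1,0) | (0,1) | (1,1) | (0,1) |
| inputs | (1,0) | (0,1) | (1,1) | (0,2) |

For positive $w$, the ratio $h_3$ lies between $h_1=u_1/v_1$ and $h_2=u_2/v_2$, and $h_4=h_2/2$. One finds $E=\{1,2\}$, $E'=\{3\}$ and $N=\{4\}$.

The multiplier $(1,0;1,0)$ lies in $W_3$ but not in $W_2$ or $W_4$. The multiplier $(0,1;0,1)$ lies in $W_3$ but not in $W_1$. If $D(o)$ were defined by $W_o\subseteq W_j$, we would have $D(3)=\{3\}$ and $E(3)=\emptyset$, and both the primal representation and test (E5) below would be false. CCT's proofs, for example that of their Lemma 17, do count $w$ as optimal for DMU $j$ when $f_j=g_j=0$, as (2) does.

On the other hand, $(1,0;1,0)\in\overline W_4$, although DMU 4 uses twice the input it needs. So scale efficiency must be defined by $W_j$ and not by $\overline W_j$.

**Example 2.** Let four DMUs each produce one unit of a single output, from the inputs $(1,1,4)$, $(1,2,2)$, $(1,4,1)$ and $(1,4,4)$. Then $E=\{1,2,3\}$, and

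$$W_4=W_1\cap W_2\cap W_3=\{w\text{ proper}:v_2=v_3=0\}.$$

Here $4\in F$. Thus being an intersection of extreme multiplier sets does not by itself characterize $E'$, and the positive vector in (E′2) below is needed.

## 4. THE LINEAR PROGRAMS.

Fix $o\in J$. Its primal and dual programs are

$$\min\theta\quad\text{subject to}\quad (y_o,-\theta x_o)=\sum_j\lambda_jP_j-\sigma,\quad\lambda\ge0,\ \sigma\ge0, \tag{4}$$

$$\max f_o(w)\quad\text{subject to}\quad w\in C,\quad g_o(w)=1. \tag{5}$$

The vector $\sigma=(\sigma^+,\sigma^-)$ collects the output and input slacks. Optimal solutions $(\theta^*,\lambda^o,\sigma^o)$ and $w^o$ with the common value $\theta^*$ are *strongly complementary* if, for all $j$ and $k$,

$$\lambda^o_j>0\iff w^o\cdot P_j=0,\qquad\qquad \sigma^o_k>0\iff w^o_k=0. \tag{6}$$

Lemma 8 will show that such a pair exists. Choose any one, and put

$$J^+=\{j:\lambda_j^o>0\},\qquad Z=\{k:w^o_k=0\}.$$

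In CCT's notation, $Z$ is the union of $R^0$ and $I^0$. Their "maximally positive" slack is one whose support is exactly $Z$.

## 5. THE REPRESENTATION AND CLASSIFICATION THEOREMS.

The hypotheses and conventions of Sections 2 and 4 are in force throughout.

**Theorem 1 (primal representation; CCT Theorem 4).** If $o\in RE$, then $E(o)\neq\emptyset$ and

$$P_o=\sum_{j\in E(o)}\alpha_jP_j-\sigma, \tag{7}$$

where every $\alpha_j>0$, and $\sigma\ge0$ has support exactly $Z$.

CCT's statement asks only for $\alpha_j\ge0$.

**Theorem 2 (dual representation; CCT Theorem 5).** If $o\in RE$, then

$$\overline W_o=\bigcap_{j\in E(o)}\overline W_j\ \cap\ \{w:w_k=0\text{ for all }k\in Z\}. \tag{8}$$

The set $W_o$ is the part of (8) on which $g_o>0$.

**Theorem 3 (CCT Theorem 6).** Each of the following is equivalent to $o\in E$.

- (E1) $\dim W_o=d$.
- (E2) $J(w)=\{o\}$ for some $w\in W_o$.
- (E3) $\dim(W_o\cap W_j)=d$ holds for $j=o$ and for no other $j$.
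- (E4) The only optimal solution of (4) has $\lambda_o=1$ and $\lambda_j=0$ for $j\ne o$.
- (E5) $D(o)=\{o\}$.
- (E6) $J^+=\{o\}$.

**Theorem 4 (CCT Theorem 8).** We have $o\in F$ if and only if $o\in RE$ and one of the following holds. For $o\in RE$ the four conditions are equivalent.

- (F1) $W_o$ contains no positive vector.
- (F2) $w^o$ has a zero component.
- (F3) $\sigma\ne0$ in (7).
- (F4) $\sigma^o\ne0$.

**Theorem 5 (cf. CCT Theorem 7).** We have $o\in E'$ if and only if $o\in RE$, some (equivalently every) condition of Theorem 3 fails, and some (equivalently every) condition of Theorem 4 fails. For $o\in RE$, each of the following is equivalent to $o\in E'$.

- (E′1) $\dim W_o<d$ and $W_o$ contains a positive vector.
- (E′2) $|E(o)|\ge2$, and $\bigcap_{j\in E(o)}\overline W_j$ equals $\overline W_o$ and contains a positive vector.
- (E′3) $|E(o)|\ge2$ and $\sigma=0$ in (7).
- (E′4) $|J^+|\ge2$ and $\sigma^o=0$.
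- (E′5) $|D(o)|\ge2$ and $W_o$ contains a positive vector.

## 6. PROOFS (PART 1): THE LEMMAS.

Call $w$ *generic* if it is positive and $h_1(w),\dots,h_n(w)$ are distinct.

**Lemma 6.**

(a) The generic vectors are dense among the positive vectors.

(b) A generic vector lies in exactly one $W_j$, and this $j$ belongs to $E$. In particular $E\neq\emptyset$.

(c) $C=\{w\ge0:w\cdot P_j\le0\text{ for all }j\in E\}$.

*Proof.* (a) A tie between $j$ and $k$ is a zero of the polynomial $u^T(y_jx_k^T-y_kx_j^T)v$. If $y_jx_k^T=y_kx_j^T$, summing the columns gives $y_j=\gamma y_k$ with $\gamma>0$, and then $x_j=\gamma x_k$. The domain is reduced, so for $j\ne k$ the polynomial is non-zero. The product of these finitely many polynomials vanishes on no open set.

(b) The strictly largest ratio remains largest on a ball about $w$.

(c) By (b), $\max_{j\in J}h_j=\max_{j\in E}h_j$ at every generic vector. By (a) and continuity, this holds at every positive vector. Let $w\ge0$ satisfy the constraints indexed by $E$. For $\varepsilon>0$, the vector $w+\varepsilon c$ is positive and also satisfies them. All its ratios are therefore at most 1, so it lies in $C$. Let $\varepsilon\to0$. ∎

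Suppose now that $p$ is a vector with $w\cdot p\le0$ for all $w\in C$. Put $C_p=\{w\in C:w\cdot p=0\}$, and call a vector *tight* if it is orthogonal to all of $C_p$. Tightness depends only on $C$ and $p$, not on the inequalities chosen to describe $C$.

**Lemma 7.** Let $p$ be as above, and let $A$ be any finite set with $C=\{w\in\mathbb R^d:w\cdot a\le0\text{ for all }a\in A\}$.

(a) Some $w^*\in C_p$ has $w^*\cdot a<0$ for every non-tight $a\in A$.

(b) The vector $p$ is a combination of all the tight members of $A$, with positive coefficients.

*Proof.* (a) For each non-tight $a\in A$, choose a member of $C_p$ not orthogonal to $a$. Let $w^*$ be the sum of these choices.

(b) Let $a_1,\dots,a_q$ be the tight members of $A$, put $a_0=-p$, and consider the subspace

$$L=\{(z\cdot a_0,\dots,z\cdot a_q):z\in\mathbb R^d\}.$$

Suppose that $z\cdot a_i\le0$ for $i=0,\dots,q$. By (a), $w=w^*+\varepsilon z$ lies in $C$ for small $\varepsilon>0$. Then $0\ge w\cdot p=\varepsilon z\cdot p\ge0$, so $w\in C_p$. Both $w$ and $w^*$ are thus orthogonal to every $a_i$, and hence so is $z$.

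It follows that every non-zero $t\in L$ has a positive component. By compactness of the unit sphere, there is $\eta>0$ with $\max_it_i\ge\eta\|t\|$ on $L$. Therefore $\sum_i\exp(t_i)$ attains its minimum over $L$, say at $t^*$. Its gradient there is orthogonal to $L$, which means that $\sum_{i=0}^q\exp(t_i^*)\,a_i=0$. That is,

$$p=\sum_{i=1}^q\exp(t_i^*-t_0^*)\,a_i .\qquad∎$$

The next lemma translates this into the language of Section 4. We use the identity obtained by multiplying the constraint in (4) by $w\in C$:

$$\theta g_o(w)-f_o(w)=\sum_j\lambda_j(-w\cdot P_j)+w\cdot\sigma. \tag{9}$$

Every term on the right is non-negative.

**Lemma 8.** Let $\theta^*$ be the supremum in (5), and let $p=(y_o,-\theta^*x_o)$.

(a) We have $0<\theta^*\le1$ and $w\cdot p\le0$ on $C$. A strongly complementary pair exists.

(b) For every such pair, $J^+=\{j:P_j\text{ is tight}\}$ and $Z=\{k:e_k\text{ is tight}\}$. In every optimal solution of (4), $\lambda$ is supported in $J^+$ and $\sigma$ in $Z$.

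(c) We have $o\in RE$ if and only if $\theta^*=1$. In that case $w^o\in W_o$ and $D(o)=J^+$.

*Proof.* (a) A multiple of $c$ is feasible in (5), and $f_o\le g_o$ on $C$. Hence $0<\theta^*\le1$. Also $f_o\le\theta^*g_o$ on $C$: this follows by scaling where $g_o>0$, and from $f_o\le g_o$ where $g_o=0$. Thus $w\cdot p\le0$ on $C$. By (9), every feasible $\theta$ is at least $\theta^*$.

Apply Lemma 7 with $A=\{P_1,\dots,P_n,-e_1,\dots,-e_d\}$. Part (b) gives a feasible, hence optimal, solution $(\theta^*,\lambda^o,\sigma^o)$. Its coefficients are positive exactly on the tight members of $A$, which are exactly the members orthogonal to $w^*$.

If $g_o(w^*)=0$, then $w^*$ vanishes on every input used by DMU $o$. All those inputs then have positive slack, so $\theta$ can be lowered, which is impossible. Hence $w^o=w^*/g_o(w^*)$ is defined. It is feasible in (5), has value $\theta^*$, and satisfies (6).

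(b) For an optimal solution of (4) and any $w\in C_p$, the left side of (9) is zero. So $P_j$ is tight whenever $\lambda_j>0$, and $e_k$ is tight whenever $\sigma_k>0$. Conversely, a tight $P_j$ or $e_k$ is orthogonal to $w^o\in C_p$. By (6), its index lies in $J^+$ or $Z$ respectively.

(c) If $w\in W_o$, then $\hat w\in C$ and $f_o(\hat w)=g_o(\hat w)>0$, so $\theta^*=1$. Conversely, let $\theta^*=1$, so that $p=P_o$. Then $w^o\in C$ and $f_o(w^o)=g_o(w^o)=1$. Hence $w^o$ is proper, $\beta(w^o)=1$, and $w^o\in W_o$.

If $j\in J^+$ and $w\in W_o$, then $\hat w\in C_p$ and $P_j$ is tight, so $w\in\overline W_j$ by (3). Thus $J^+\subseteq D(o)$. If $j\in D(o)$, then $w^o\in\overline W_j$, so $w^o\cdot P_j=0$ and $j\in J^+$. ∎

## 7. PROOFS (PART 2): THE THEOREMS.

*Proof of Theorem 1.* By Lemma 6(c), we may apply Lemma 7 with $p=P_o$ and

$$A=\{P_j:j\in E\}\cup\{-e_1,\dots,-e_d\}.$$

By Lemma 8, the tight members are the $P_j$ with $j\in E(o)$ and the $-e_k$ with $k\in Z$. So Lemma 7(b) is exactly (7). Since $y_o\ne0$, the set $E(o)$ is not empty. ∎

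*Proof of Theorem 2.* For proper $w$, (7) gives

$$-\hat w\cdot P_o=\sum_{j\in E(o)}\alpha_j(-\hat w\cdot P_j)+\sum_{k\in Z}\sigma_k\hat w_k .$$

The coefficients $\alpha_j$ and $\sigma_k$ are positive, and the factors they multiply are non-negative. The left side therefore vanishes exactly when all these factors do. By (3), this is (8). ∎

*Proof of Theorem 3.* Condition (E1) is the definition of $E$. By Lemma 6(a), any ball in $W_o$ contains a generic vector, and such a vector lies in no other $W_j$. This shows that (E1) is equivalent to (E3) and implies (E2). We close the cycle as follows.

(E2) ⇒ (E4). Here $\theta^*=1$. Take any optimal solution of (4), and apply (9) to $\hat w$, where $J(w)=\{o\}$. We get $v\cdot\sigma^-=0$, and $w\in\overline W_j$ whenever $\lambda_j>0$. For such $j\ne o$ we have $w\notin W_j$, so $g_j(w)=0$. Multiplying the input rows

$$x_o=\sum_j\lambda_jx_j+\sigma^-$$

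by $v$ now gives $\lambda_o=1$. The same rows then force $\lambda_j=0$ for $j\neq o$, since every $x_j$ is non-negative and non-zero.

(E4) ⇒ (E6). The vector $\lambda^o$ is optimal.

(E6) ⇒ (E5). By (6), $w^o\cdot P_o=0$, so $\theta^*=1$. Now use Lemma 8(c).

(E5) ⇒ (E1). The set $E(o)$ is non-empty: for $o\in RE$ by Theorem 1, and for $o\in N$ because it is then all of $E$. As $E(o)\subseteq D(o)=\{o\}$, we get $o\in E$. ∎

*Proof of Theorem 4.* Let $o\in RE$. Condition (F1) is the definition of $F$. Each of (F2), (F3) and (F4) says that $Z\ne\emptyset$. If $Z\neq\emptyset$, then (8) excludes positive vectors from $W_o$. If $Z=\emptyset$, then $w^o$ is a positive vector in $W_o$. ∎

*Proof of Theorem 5.* The first assertion holds because $E'=RE\setminus(E\cup F)$. For $o\in RE$ we have $o\in D(o)=J^+$, so (E′1), (E′4) and (E′5) are instances of it.

Suppose that $\sigma=0$ in (7). If $E(o)=\{j\}$, then $P_o$ is proportional to $P_j$, so $o=j\in E$. Conversely, $o\in E$ gives $E(o)=\{o\}$ by (E5). Thus (E′3) also characterizes $E'$.

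Condition (E′3) implies (E′2), by (8) with $Z=\emptyset$ and the positive vector $w^o$. Finally, (E′2) implies (E′5), since a positive vector of $\overline W_o$ lies in $W_o$. ∎

## 8. THE SCALE INEFFICIENT CLASSES.

For any $o\in J$, let $p=(y_o,-\theta^*x_o)$ be its radial projection. If $p$ is a multiple of a column $P_j$, put $o'=j$. Otherwise adjoin $p$ to the domain as a new column $o'$. In particular, $o'=o$ for $o\in RE$.

We show below that $o'$ is scale efficient. CCT assign $o\in N$ to $NE$, $NE'$ or $NF$ according as $o'$ belongs to $E$, $E'$ or $F$. The following form of their test [4, Section 13] covers all six classes.

**Theorem 9.** Any strongly complementary pair for DMU $o$ determines its class as follows.

| | $\theta^*=1$ | $\theta^*<1$ |
|---|---|---|
| $\sigma^o=0$, and $J^+$ has one element | $E$ | $NE$ |
| $\sigma^o=0$, and $J^+$ has several elements | $E'$ | $NE'$ |
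| $\sigma^o\neq0$ | $F$ | $NF$ |

*Proof.* The column of the table is settled by Lemma 8(c). Adjoining $p$ does not change $C$, because $w\cdot p\le0$ on $C$. Since $w^o\cdot p=0$ and $g_{o'}(w^o)>0$, the dual program for $o'$ has value 1. So $o'$ is scale efficient.

The vector $P_{o'}$ is a positive multiple of $p$, and so determines the same tight vectors. By Lemma 8(b), the two index sets belonging to $o'$ are $J^+\cup\{o'\}$ and $Z$. By Theorem 4, $o'\in F$ exactly when $Z\ne\emptyset$, that is, when $\sigma^o\neq0$.

If $\sigma^o=0$, then $p=\sum_{j\in J^+}\lambda^o_jP_j$, and $J^+\ne\emptyset$. By (E6), $o'\in E$ exactly when $J^+=\{o'\}$. This holds whenever $J^+$ has a single element $j$, for then $p$ is a multiple of $P_j$ and $o'=j$. ∎

## 9. DMUs WITH ZERO INPUTS.

**Corollary 10 (CCT Theorem 18).** Let $I'$ be a set of inputs, and let $J'$ consist of the DMUs that use none of them. Every $o\in J'$ has the same class in the subdomain $J'$ as in $J$. In particular, if $J'$ is non-empty, it contains a member of $E$.

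*Proof.* For $o\in J'$, the rows of (4) indexed by $I'$ force $\lambda_j=0$ for $j\notin J'$. The two primal programs therefore have the same feasible solutions. By Lemma 8(b), $J^+$ and $Z$ are the unions of the supports of the optimal $\lambda$ and $\sigma$ respectively. So Theorem 9 gives the same class in both domains. For the last assertion, apply Lemma 6(b) to $J'$. ∎

## 10. CONCLUDING REMARKS.

The DMUs with coinciding multiplier sets, which led CCT to an iterative construction, need no separate treatment, because Lemma 6 removes every non-extreme DMU before a representation is sought. Tightness is unaffected by this removal, so the positions of the positive slacks need not be tracked either. Beyond linear algebra, the argument uses only continuity, compactness, the first-order condition at a minimum, and the fact that a non-zero polynomial vanishes on no open set.
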